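# First-Order Conditions That Hold for Analytic but Not for Smooth Generalized Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized semi-infinite programs with locally bounded index sets and linearly independent lower-level equality gradients at the active indices. When the lower-level problem at a local minimizer is analytic, we strengthen the Fritz John condition without bringing higher derivatives into it. At an active index whose critical cone is a ray, the multiplier can be fixed at a vertex of the multiplier polytope. If the cone is a line, it can be fixed at a point of an edge. The only alternative, in either case, is a face on which the gradients lose rank. For finitely many active indices, the resulting condition is best possible: all first-order data that satisfy it occur at a strict local minimizer of a polynomial problem. The condition can fail for $C^\infty$ problems, even under the Mangasarian–Fromovitz constraint qualification, and testing it is $\Sigma_2^p$-hard.

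**Key Words.** Generalized semi-infinite programming, first-order necessary conditions, analytic functions, critical cone, extreme multipliers.

## 1. Introduction

This paper is concerned with the problem

$$\min f(x),\qquad \text{s.t.}\quad x\in S:=\{x\in\mathbb R^n\mid g(x,y)\le0\ \text{for all } y\in Y(x)\},\tag{1}$$

where

$$Y(x):=\{y\in\mathbb R^k\mid h_i(x,y)=0,\ 1\le i\le p,\quad h_j(x,y)\le0,\ p<j\le q\}.$$

For $x^0\in S$, let $Y_0:=\{y\in Y(x^0)\mid g(x^0,y)=0\}$ be the set of active indices. Each $y\in Y_0$ maximizes $g(x^0,\cdot)$ over $Y(x^0)$. It therefore has a set $A(y)$ of multipliers for the Lagrangian

$$L(x,y,\alpha):=\alpha_0g(x,y)-\sum_{i=1}^q\alpha_ih_i(x,y).$$

The basic necessary condition for (1), due to Jongen, Rückmann, and Stein (Ref. 1), states that

$$\lambda_0\nabla f(x^0)+\sum_{l=1}^m\lambda_l\nabla_xL(x^0,y^l,\alpha^l)=0,\qquad \lambda_l\ge0,\quad \sum_{l=0}^m\lambda_l=1,\tag{2}$$

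for some $y^l\in Y_0$ and some $\alpha^l\in A(y^l)$.

Rückmann and Shapiro (Ref. 2) observed that (2) may be crude when the multipliers are not unique. They showed that the multipliers can be prescribed, subject to a compactness assumption, if the lower-level value function $v$ satisfies

$$v'(x^0,d)=\sup_{y\in Y_0}\ \inf_{\alpha\in A(y)}d^T\nabla_xL(x^0,y,\alpha),\tag{3}$$

with the normalization $\alpha_0=1$. In general, however, first derivatives do not reveal whether (3) holds.

We ask how far (2) can be improved, using first derivatives only, for polynomial and analytic problems. Suppose that $Y_0$ is finite and the equality gradients are independent. The answer then depends on the lower-level critical cone at each active index.

| Critical cone | Multiplier in (2) |
|---|---|
| $\{0\}$ | can be prescribed arbitrarily |
| a ray | is one fixed vertex of $A(y)$, or lies in one fixed deficient face |
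| a line | is one fixed point of a vertex or edge of $A(y)$, or lies in one fixed deficient face |
| dimension at least 2 | lies somewhere in $A(y)$ |

A face is deficient if the gradients that it involves have rank at most $k-2$. "Fixed" means independent of the choices made in the first row. We prove that this condition is necessary (Theorem 3.2) and that no stronger first-order condition is necessary for all polynomial problems (Theorem 4.1). Necessity extends to infinite $Y_0$ (Theorem 3.1); the converse is claimed only for finite $Y_0$.

Section 2 collects the assumptions and tools. Section 3 proves the necessary conditions, and Section 4 proves the converse. Section 5 gives a $C^\infty$ counterexample and complexity lower bounds.

The first and last rows of the table are known in substance from Refs. 1 and 2. Further first-order conditions appear in Refs. 3–5; in particular, Stein (Ref. 4) extends the conditions of Ref. 2 to degenerate index sets. For recent estimates of the directional derivatives of $v$, see Ref. 6.

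The closest precursor of the two middle rows is the sensitivity formula of Gauvin and Janin (Ref. 7; see also Ref. 8). Under a constraint qualification and a second-order sufficient condition, it expresses $v'$ through Hessians of $L$ on the critical cone. When that cone is one-dimensional, a bound by a single vertex can be read off from it. For analytic data we need no second-order hypothesis. Edges and deficient faces then arise, and to our knowledge the resulting rule and its converse are new. Testing an optimality condition by constructing problems with prescribed derivatives is a classical idea; compare Refs. 9 and 10.

Vector inequalities are componentwise, and $z^-$ is the negative part of $z$. A subscript $I$ selects the components or rows indexed by $I$. The vector of ones is $e$, and $e_I$ is the indicator vector of $I$.

## 2. Basic Results

Fix $x^0\in S$ with $Y_0\ne\emptyset$. In proofs we take $x^0=0$. The first three assumptions below are in force throughout.

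**Assumption A1.** The functions $f,g,h_1,\dots,h_q$ are of class $C^1$.

**Assumption A2.** One bounded set contains $Y(x)$ for all $x$ near $x^0$.

**Assumption A3.** At each $y\in Y_0$, the vectors $\nabla_yh_i(x^0,y)$, $1\le i\le p$, are linearly independent.

**Assumption A4.** The functions $g(x^0,\cdot)$ and $h_i(x^0,\cdot)$, $1\le i\le q$, are real analytic near $Y_0$.

Assumption A3 is part of the Mangasarian–Fromovitz constraint qualification (MFCQ), and it is void if $p=0$.

**2.1. Multipliers and Critical Cones.** Put $h_0:=-g$. For $y\in Y_0$, let $J(y)$ consist of $0$ and the indices $j>p$ with $h_j(x^0,y)=0$. Let $A(y)$ be the set of $\alpha\in\mathbb R^{q+1}$ that vanish on the inactive inequalities and satisfy

$$\nabla_yL(x^0,y,\alpha)=0,\qquad \alpha_{J(y)}\ge0,\qquad \sum_{j\in J(y)}\alpha_j=1.$$

By the Fritz John theorem and (A3), $A(y)$ is a nonempty polytope. Under MFCQ, division by $\alpha_0$ maps it onto the usual multiplier polytope and preserves faces. The critical cone is

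$$C(y):=\{w\mid w^T\nabla_yh_i(x^0,y)=0,\ 1\le i\le p,\quad w^T\nabla_yh_j(x^0,y)\le0,\ j\in J(y)\}.$$

We call $y$ *sharp* if $C(y)=\{0\}$.

Faces are understood to be nonempty, and $A(y)$ is a face of itself. For $F\subset A(y)$, let $I(F)$ be the set of $j\in J(y)$ such that $\alpha_j>0$ for some $\alpha\in F$. A face $F$ consists of all $\alpha\in A(y)$ that vanish on $J(y)\setminus I(F)$.

**Definition 2.1.** A face $F$ is *deficient* if the vectors $\nabla_yh_i(x^0,y)$, $i\in\{1,\dots,p\}\cup I(F)$, span a space of dimension at most $k-2$. At a nonsharp index $y$, a set $M\subset A(y)$ is *admissible* in each of the following cases:

(a) $M$ consists of one vertex of $A(y)$;

(b) $C(y)$ is a line and $M$ consists of one point of an edge of $A(y)$;

(c) $M$ is a deficient face.

These notions involve only function values and gradients at $(x^0,y)$.

**2.2. Elimination of the Equalities.** Fix $\bar y\in Y_0$ and put $J:=J(\bar y)$. By (A3), the solutions of $h_1=\dots=h_p=0$ near $(0,\bar y)$ have the form $y=\chi(x,\eta)$, where $\eta$ consists of $k-p$ of the coordinates of $y-\bar y$. Define

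$$c_j(x,\eta):=-h_j(x,\chi(x,\eta)),\quad j\in J,\qquad P:=D_xc(0,0),\qquad B:=D_\eta c(0,0).$$

The map $c$ is $C^1$ and $c(0,0)=0$. Under (A4), $c(0,\cdot)$ is analytic.

By (A3), a multiplier is determined by its components in $J$. The chain rule thus gives the identifications

$$A=\{\alpha\in\mathbb R^J\mid\alpha\ge0,\ e^T\alpha=1,\ B^T\alpha=0\},\qquad C=\{w\mid Bw\ge0\},\qquad \nabla_xL=P^T\alpha.\tag{4}$$

A face $F$ is deficient iff $\dim\ker B_{I(F)}\ge2$. Since $x^0$ is feasible,

$$\text{no }\eta\text{ near }0\text{ satisfies }c(0,\eta)>0.\tag{5}$$

We will repeatedly use the expansion

$$c(x',\eta')-c(x,\eta)=P(x'-x)+B(\eta'-\eta)+o(|x'-x|+|\eta'-\eta|),\tag{6}$$

valid as both points tend to the origin.

Let $D=D(\bar y)$ be the set of $d\in\mathbb R^n$ for which there are sequences $t_\nu\downarrow0$ and $\eta_\nu\to0$ with $c(t_\nu d,\eta_\nu)\ge0$.

**Lemma 2.1.** If $x^0$ is a local minimizer and $d^T\nabla f(x^0)<0$, then $d\in D(\bar y)$ for some $\bar y\in Y_0$.

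**Proof.** For small $t>0$, the point $td$ is infeasible. Hence $g(td,y_t)>0$ for some $y_t\in Y(td)$. By (A2), a sequence of these points converges as $t\downarrow0$. Its limit $\bar y$ lies in $Y(0)$ and satisfies $g(0,\bar y)\ge0$. Thus $\bar y\in Y_0$ and $d\in D(\bar y)$. □

**2.3. Linear Inequalities.** Let $I\subset J$. If a closed cone $W$ contains no $\delta\ne0$ with $B_I\delta\ge0$, then compactness gives a constant $\rho$ such that

$$|\delta|\le\rho\,|(B_I\delta)^-|,\qquad\delta\in W.\tag{7}$$

We also need the following standard facts; see Ref. 11. Multipliers supported in $I$ are identified with vectors in $\mathbb R^I$.

**Lemma 2.2.** Suppose that $F:=\{\alpha\in A\mid\alpha_{J\setminus I}=0\}$ is nonempty. Let $z\in\mathbb R^I$ satisfy $\alpha^Tz\ge0$ on $F$, and put $F':=\{\alpha\in F\mid\alpha^Tz=0\}$. Then:

(i) The system $z+B_I\delta\ge0$ has a solution $\delta\perp\ker B_I$ with $|\delta|\le\rho|z|$, where $\rho$ depends only on $B$.

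(ii) It has a solution for which $z+B_I\delta$ vanishes exactly on $I(F')$. In particular, it has a strict solution if $F'=\emptyset$.

(iii) If $I=I(F)$, then $B_I\delta\ge0$ implies $B_I\delta=0$, and $F$ spans $\ker B_I^T$.

**Proof.** The system is solvable by the Farkas lemma. Its least-norm solution satisfies (i) by Hoffman's error bound (Ref. 12).

For (ii), multiplication by $\alpha\in F'$ shows that the components in $I(F')$ vanish at every solution. Conversely, suppose that component $j$ vanishes at every solution. Linear programming duality gives $\beta\ge0$ with $\beta_j>0$, $B_I^T\beta=0$, and $\beta^Tz=0$. Hence $j\in I(F')$. Averaging suitable solutions proves (ii).

Both assertions in (iii) hold because $F$ contains a vector that is positive on all of $I$. □

## 3. Necessary Conditions for Analytic Problems

**Theorem 3.1.** Let $x^0$ be a local minimizer of (1), and let (A1)–(A4) hold. Then there are a finite set $E\subset\{y\in Y_0\mid\dim C(y)=1\}$ and admissible sets $M(y)$, $y\in E$, with the following property. Put $M(y):=A(y)$ when $\dim C(y)\ge2$. At each remaining $y\in Y_0$, let $M(y)$ consist of one arbitrarily chosen element of $A(y)$. Then

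$$0\in\operatorname{cl}\operatorname{conv}\Big(\{\nabla f(x^0)\}\cup\{\nabla_xL(x^0,y,\alpha)\mid y\in Y_0,\ \alpha\in M(y)\}\Big).\tag{8}$$

The theorem follows from a statement about a single active index. In the notation of Section 2.2, put

$$D^0:=\{d\mid\alpha^TPd\ge0\text{ for all }\alpha\in A\}.$$

We say that $M\subset A$ *controls* a set of directions if, for every $d$ in that set, some $\alpha\in M$ satisfies $\alpha^TPd\ge0$.

**Proposition 3.1.** Let $c$ be a $C^1$ map with $c(0,0)=0$ that satisfies (5), and let $c(0,\cdot)$ be analytic.

(i) If $C=\{0\}$, then $D\subset D^0$. The same holds if $\dim C=1$ and $c(0,\cdot)$ vanishes on a regular $C^1$ curve passing through $0$.

(ii) If $C\ne\{0\}$, then some admissible set controls $D$.

The main case is $\dim C=1$. Fix a unit vector $w\in C$, put $W:=w^\perp$, and write $s:=w^T\eta$. For $\sigma=\pm1$, let $D_\sigma$ consist of those $d\in D$ that have defining sequences with $\sigma s_\nu>0$ for all $\nu$.

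Let $\Gamma$ be a nonempty set of signs $\sigma$ with $\sigma w\in C$. Call a face $F$ *$\Gamma$-blocking* if $\ker B_{I(F)}=\mathbb Rw$ and no $\eta$ near $0$ with $\operatorname{sign}s\in\Gamma$ satisfies $c_{I(F)}(0,\eta)>0$.

**Lemma 3.1.** In this setting, every $\Gamma$-blocking face $F$ contains an admissible set that controls $D_\sigma$ for all $\sigma\in\Gamma$.

**Proof.** We use induction on $\dim F$, for all $\Gamma$ simultaneously. Put $I:=I(F)$.

*Step 1. Reduction to a curve.* Since $B_I$ is injective on $W$, there is $H\subset I$ such that $B_H:W\to\mathbb R^H$ is invertible. By the analytic implicit function theorem, the solutions of $c_H(0,\eta)=0$ near $0$ form an analytic curve $\gamma(s)\in sw+W$. If $W=\{0\}$, take $H=\emptyset$ and $\gamma(s)=sw$.

Put $\zeta(s):=c_I(0,\gamma(s))$. By (6), as $(x,s,\delta)\to0$ with $\delta\in W$,

$$c_I(x,\gamma(s)+\delta)=\zeta(s)+P_Ix+B_I\delta+o(|x|+|\delta|).\tag{9}$$

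For $d\in D_\sigma$, write $\eta_\nu=\gamma(s_\nu)+\delta_\nu$. Lemma 2.2(iii) shows that (7) applies on $W$. Hence $\delta_\nu=O(t_\nu+|\zeta(s_\nu)|)$. Multiplying (9) by $\alpha\in F$ gives

$$0\le\alpha^T\zeta(s_\nu)+t_\nu\alpha^TPd+o(t_\nu+|\zeta(s_\nu)|).\tag{10}$$

If $\zeta\equiv0$, then $\alpha^TPd\ge0$ for every $\alpha\in F$, and any vertex of $F$ will do.

Otherwise, analyticity gives

$$\zeta(s)=s^az+O(|s|^{a+1}),\qquad z\ne0,\quad z_H=0.$$

The vector $z$ is not in the range of $B_I$, because that range is $B_IW$ and $B_H$ is injective on $W$. By Lemma 2.2(iii), $\alpha^Tz$ is not identically zero on $F$.

Put $z_\sigma:=\sigma^az$ and $\varepsilon_\nu:=|s_\nu|^a$. Then (10) becomes

$$0\le\varepsilon_\nu(\alpha^Tz_\sigma+o(1))+t_\nu(\alpha^TPd+o(1)).\tag{11}$$

Define

$$\Gamma':=\{\sigma\in\Gamma\mid\alpha^Tz_\sigma\ge0\text{ for all }\alpha\in F\}.$$

For $\sigma\in\Gamma\setminus\Gamma'$, we claim that

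$$\alpha\in F,\quad\alpha^Tz_\sigma\le0,\quad d\in D_\sigma\quad\Longrightarrow\quad\alpha^TPd\ge0.\tag{12}$$

If $\alpha^Tz_\sigma<0$, this follows from (11). Such multipliers exist, so by convexity they are dense in $\{\alpha\in F\mid\alpha^Tz_\sigma\le0\}$. This proves (12).

*Step 2. The case $\Gamma'=\emptyset$.* If $z_\sigma$ is the same for all $\sigma\in\Gamma$, choose a vertex $\alpha$ of $F$ with $\alpha^Tz_\sigma<0$.

Otherwise, $\Gamma=\{-1,1\}$, the cone $C$ is a line, and $\alpha^Tz$ takes both signs on $F$. Choose a vertex $\alpha$ of the section $\{\alpha\in F\mid\alpha^Tz=0\}$. It lies on an edge of $F$.

In both cases, $\{\alpha\}$ is admissible and has the required property by (12).

*Step 3. Passage to a smaller face.* Now let $\Gamma'\ne\emptyset$. The vectors $z$ and $-z$ cannot both be nonnegative on $F$. Hence $z_\sigma$ is the same vector $z'$ for all $\sigma\in\Gamma'$. Put

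$$F':=\{\alpha\in F\mid\alpha^Tz'=0\},\qquad I':=I(F').$$

By Lemma 2.2(ii) and $B_Iw=0$, there is $\delta^*\in W$ such that

$$b^*:=z'+B_I\delta^*\ge0$$

vanishes exactly on $I'$. For $\operatorname{sign}s\in\Gamma'$, (9) gives

$$c_I(0,\gamma(s)+|s|^a\delta^*)=|s|^ab^*+o(|s|^a).$$

Since $F$ is blocking, $b^*$ is not strictly positive. Thus $F'$ is nonempty, and it is a proper face of $F$.

By (12), every nonempty subset of $F'$ controls $D_\sigma$ for $\sigma\in\Gamma\setminus\Gamma'$. It remains to find an admissible subset of $F'$ that works for $\Gamma'$.

*Step 4. The case where $F'$ is not deficient.* Here $\ker B_{I'}=\mathbb Rw$. We show that $F'$ is $\Gamma'$-blocking, so that the induction hypothesis applies.

Suppose that $\eta_\nu\to0$, $\operatorname{sign}s_\nu\in\Gamma'$, and $c_{I'}(0,\eta_\nu)>0$. Write $\eta_\nu=\gamma(s_\nu)+\varepsilon_\nu\delta^*+u_\nu$, where $\varepsilon_\nu=|s_\nu|^a$ and $u_\nu\in W$. Then

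$$c_I(0,\eta_\nu)=\varepsilon_\nu b^*+B_Iu_\nu+o(\varepsilon_\nu+|u_\nu|).$$

Since $b^*_{I'}=0$, estimate (7) for the rows $I'$ yields $u_\nu=o(\varepsilon_\nu)$. The components in $I\setminus I'$ are therefore positive too, for large $\nu$. This contradicts the blocking property of $F$.

*Step 5. The case where $F'$ is deficient.* We show that $F'$ itself works. Suppose instead that $d\in D_\sigma$, $\sigma\in\Gamma'$, and $\alpha^TPd<0$ for all $\alpha\in F'$.

Then (11) forces $t_\nu=o(\varepsilon_\nu)$. Along a subsequence, $\delta_\nu/\varepsilon_\nu\to\bar\delta\in W$, and

$$c_I(t_\nu d,\eta_\nu)/\varepsilon_\nu\to\bar b:=z'+B_I\bar\delta\ge0.$$

Multiplication by $\alpha\in F'$ shows that $\bar b_{I'}=0$.

By Lemma 2.2(ii), there is $u\in W$ with $(Bu-Pd)_{I'}>0$. The vector $B_I(\delta^*-\bar\delta)=b^*-\bar b$ vanishes on $I'$ and is positive at all other zeros of $\bar b$. After adding a large multiple of $\delta^*-\bar\delta$ to $u$, we thus have

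$$(Bu-Pd)_j>0\qquad\text{whenever }j\in I,\ \bar b_j=0.$$

By (6),

$$c_I(0,\eta_\nu+t_\nu u)=c_I(t_\nu d,\eta_\nu)+t_\nu(Bu-Pd)_I+o(t_\nu).$$

For large $\nu$, the components with $\bar b_j=0$ are positive by the choice of $u$. The others are positive because $t_\nu=o(\varepsilon_\nu)$. The $s$-coordinate of $\eta_\nu+t_\nu u$ is still $s_\nu$, so this again contradicts the blocking property of $F$. □

**Proof of Proposition 3.1.** Suppose that the sequence $\eta_\nu$ associated with $d\in D$ stays in a closed cone that meets $C$ only at $0$. By (6) and (7), $\eta_\nu=O(t_\nu)$. Multiplication by $\alpha\in A$ then gives $d\in D^0$. This settles the case $C=\{0\}$.

Let $\dim C\ge2$. By Lemma 2.2(iii), $C\subset\ker B_{I(A)}$, so $A$ is deficient. Suppose that $d\in D$ and $\alpha^TPd<0$ on $A$. Lemma 2.2(ii) gives $u$ with $Bu-Pd>0$. Then $c(0,\eta_\nu+t_\nu u)>0$ for large $\nu$, contrary to (5). Hence $A$ controls $D$.

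Let $\dim C=1$, and put $\Gamma:=\{\sigma\mid\sigma w\in C\}$. Apply the first paragraph to the cone $\{s\le0\}$ if $C$ is a ray, and to $\{s=0\}$ if it is a line. Passing to subsequences, we obtain

$$D\subset D^0\cup\bigcup_{\sigma\in\Gamma}D_\sigma.$$

By Lemma 3.1, assertion (ii) follows once $A$ is shown to be $\Gamma$-blocking. Put $I:=I(A)$.

If $I=J$, then $C=\ker B$, and (5) gives the blocking property.

If $I\ne J$, Lemma 2.2(ii), applied to all rows with $z=0$, shows that $C$ is a ray and $(Bw)_{J\setminus I}>0$. For $\delta\in\ker B_I$, the vector $w+\tau\delta$ lies in $C$ when $\tau$ is small. Hence $\ker B_I=\mathbb Rw$. Now suppose that $\eta_\nu\to0$, $s_\nu>0$, and $c_I(0,\eta_\nu)>0$. Lemma 2.2(iii) gives $\eta_\nu/|\eta_\nu|\to w$. Thus $c(0,\eta_\nu)>0$ eventually, contrary to (5). This proves (ii).

Finally, suppose that $\dim C=1$ and $c(0,\cdot)$ vanishes on a regular curve through $0$. Its tangent lies in $\ker B$, so $C$ is a line and $I(A)=J$. In Step 1 with $F=A$, the curve coincides with $\gamma$ near $0$. Therefore $\zeta\equiv0$, and (10) gives $D\subset D^0$. □

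**Proof of Theorem 3.1.** Each set $\{y\in Y_0\mid J(y)=J\}$ is bounded and semianalytic. It is therefore a finite union of connected analytic manifolds (Ref. 13). Let $E$ consist of the zero-dimensional pieces at which $\dim C(y)=1$.

Proposition 3.1(i) applies at every $y\notin E$ with $\dim C(y)\le1$. For $y\in E$, choose $M(y)$ by Proposition 3.1(ii). If $\dim C(y)\ge2$, the preceding proof shows that $A(y)$ controls $D(y)$. Hence $M(y)$ controls $D(y)$ for every $y\in Y_0$.

If (8) failed, some $d$ would have negative inner product with all the vectors listed there. This contradicts Lemma 2.1. □

In low dimension, we can now remove hypothesis (3) from Proposition 3.1 of Ref. 2, at the price of fixing finitely many multipliers.

**Corollary 3.1.** In Theorem 3.1, suppose also that $k-p\le2$ and that MFCQ holds on $Y_0$. Then one can fix $\alpha(y)\in A(y)$ at finitely many indices so that the following holds. For every extension to a selection $\alpha(y)\in A(y)$ on $Y_0$ with $\{\nabla_xL(x^0,y,\alpha(y))\mid y\in Y_0\}$ compact, condition (2) holds with $\alpha^l=\alpha(y^l)$.

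**Proof.** A deficient face $F$ now satisfies $B_{I(F)}=0$. By MFCQ, only row $0$ of $B$ can vanish, so $F$ is a single point. All the sets $M(y)$ in Theorem 3.1 are thus singletons. Compactness removes the closure in (8). □

**3.1. Finitely Many Active Indices.** For $Y_0=\{y^1,\dots,y^m\}$, consider the following condition.

**Condition N.** There are admissible sets $M_l\subset A(y^l)$, one for each nonsharp index, with this property: for every choice of $\alpha^l\in A(y^l)$ at the sharp indices, (2) holds with some $\alpha^l\in M_l$ at the nonsharp indices.

Given the sets $M_l$, define the closed cones

$$K_l:=\begin{cases}\{d\mid\min_{\alpha\in A(y^l)}d^T\nabla_xL(x^0,y^l,\alpha)\ge0\},&y^l\text{ sharp},\\ \{d\mid\max_{\alpha\in M_l}d^T\nabla_xL(x^0,y^l,\alpha)\ge0\},&\text{otherwise}.\end{cases}$$

The property required in Condition N is equivalent to

$$\{d\mid d^T\nabla f(x^0)<0\}\subset K_1\cup\dots\cup K_m.\tag{13}$$

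Indeed, fix multipliers at the sharp indices. Since the $M_l$ are convex and compact, (2) is unsolvable iff some $d$ has negative inner product with $\nabla f(x^0)$ and with all the permitted Lagrangian gradients. Such a choice of multipliers and such a $d$ exist exactly when (13) fails.

Analyticity can here be replaced by growth of finite order.

**Assumption A4′.** There are an even integer $a\ge2$ and $\mu>0$ such that, near each $y^l$, the functions $g(x^0,\cdot)$ and $h_i(x^0,\cdot)$ are $C^a$ and

$$\max\{-g,|h_1|,\dots,|h_p|,h_{p+1},\dots,h_q\}(x^0,y)\ge\mu|y-y^l|^a.$$

**Theorem 3.2.** Let $x^0$ be a local minimizer with $Y_0$ finite. Suppose that (A1)–(A3) hold, together with (A4) or (A4′). Then Condition N holds.

**Proof.** Under (A4), Proposition 3.1 gives admissible sets with $D(y^l)\subset K_l$ for all $l$. Lemma 2.1 then yields (13).

Under (A4′), we have $\min_jc_j(0,\eta)\le-\mu|\eta|^a$. Let $T$ be the Taylor polynomial of $c(0,\cdot)$ of degree $a$, and put

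$$\tilde c(x,\eta):=c(x,\eta)-c(0,\eta)+T(\eta)+(\mu/2)|\eta|^ae.$$

Near the origin, $c\le\tilde c\le c+\mu|\eta|^ae$. Hence $\tilde c$ satisfies (5), and its set $D$ contains that of $c$. It has the same matrices $P$ and $B$, and $\tilde c(0,\cdot)$ is polynomial. Apply Proposition 3.1 to $\tilde c$. □

## 4. Realization by Polynomial Problems

By *first-order data* we mean a point $x^0$, a vector $\nabla f(x^0)$, distinct points $y^1,\dots,y^m$, and the values and full gradients of $g,h_1,\dots,h_q$ at each $(x^0,y^l)$. We require that $m,q\ge1$, that each $y^l$ is feasible and active according to these values, that (A3) holds, and that $A(y^l)\ne\emptyset$.

A problem *has these data* if it satisfies (A1) and (A2), $x^0$ is feasible, $Y_0=\{y^1,\dots,y^m\}$, and the prescribed values and gradients agree.

**Theorem 4.1.** For given first-order data, the following are equivalent:

(i) Condition N holds.

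(ii) The point $x^0$ is a local minimizer of some problem that has these data and satisfies (A4).

(iii) The point $x^0$ is a strict local minimizer of some polynomial problem that has these data.

Consequently, Condition N implies every condition on these data that is necessary for all polynomial problems.

We first construct a model at one active index. We use (4), write $M$ and $K$ for $M_l$ and $K_l$, and note that $P$ and $B$ are determined by the data and the choice of the coordinates $\eta$.

**Lemma 4.1.** There are $\theta\in(0,1]$ and a polynomial map $\psi:\mathbb R^{k-p}\to\mathbb R^J$, with $\psi(0)=0$ and $D\psi(0)=0$, such that:

(i) $\min_{\alpha\in A}\alpha^T\psi(\eta)\le0$ for all $\eta$.

(ii) For every small $x\in K\setminus\{0\}$, there is $\eta=O(|x|^\theta)$ with

$$Px+B\eta+\psi(\eta)\ge-|x|^2e.\tag{14}$$

**Proof.** At a sharp index, take $\psi=0$ and $\theta=1$, and use Lemma 2.2(i).

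Otherwise, fix a unit vector $w\in C$ and put $s:=w^T\eta$. Recall that $Bw\ge0$ and $B_{I(A)}w=0$.

*Case (a). $M=\{\alpha\}$ is a vertex.* Put $I:=I(M)$ and $\psi:=s^2e_{J\setminus I}$. Then $\alpha^T\psi=0$.

For $x\in K$, Lemma 2.2(i) gives $u\perp w$ with $u=O(|x|)$ and $(Px+Bu)_I\ge0$. Take $\eta:=|x|^{1/3}w+u$. The left side of (14) is nonnegative on $I$ and at least $|x|^{2/3}-O(|x|)$ elsewhere. Thus $\theta=1/3$ works.

*Case (b). $M=\{\alpha^*\}$ lies in the relative interior of an edge $G$, and $C$ is a line.* Now $Bw=0$. Put $I:=I(G)$. Choose a unit vector $z\in\mathbb R^J$ such that $\alpha^Tz$ vanishes at $\alpha^*$ but is not constant on $G$. Define

$$\psi:=s^2e_{J\setminus I}+s^5z.$$

Then $(\alpha^*)^T\psi=0$.

For $x\in K$, choose $\tau=O(|x|)$ so that $\alpha^T(Px+\tau z)$ is constant on $G$. Its value is $(\alpha^*)^TPx\ge0$. Lemma 2.2(i) gives $u\perp w$ with $u=O(|x|)$ and $(Px+\tau z+Bu)_I\ge0$.

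Let $s^5=\tau\pm|x|^2$, with the sign chosen so that $|s|^5\ge|x|^2$, and take $\eta:=sw+u$. The left side of (14) is at least $-|x|^2$ on $I$ and at least $|x|^{4/5}-O(|x|)$ elsewhere. Thus $\theta=1/5$ works.

*Case (c). $M$ is a deficient face.* Let $\beta^1,\dots,\beta^N$ be its vertices, with supports $I_1,\dots,I_N$, and put $I:=I(M)$. Choose a unit vector $w'\in\ker B_I$ orthogonal to $w$, and put $r:=(w')^T\eta$. Define the polynomials

$$Q(\tau):=\prod_{i=1}^N(\tau-i)^2,\qquad Q_i(\tau):=\frac{Q(\tau)}{(\tau-i)^2},$$

$$Z(\tau):=\sum_{i=1}^NQ_i(\tau)e_{I\setminus I_i}-4NQ(\tau)e_I,$$

and set

$$\psi:=s^2e_{J\setminus I}+s^{6N+2}Z(r/s^3).$$

Since $\deg Z\le2N$, the map $\psi$ is polynomial and divisible by $s^2$.

Given $\tau$, let $i\in\{1,\dots,N\}$ be nearest to it. Then $Q_{i'}(\tau)\le4Q(\tau)$ for $i'\ne i$. Since $\beta^i$ vanishes on $I\setminus I_i$, we obtain

$$(\beta^i)^TZ(\tau)\le4(N-1)Q(\tau)-4NQ(\tau)\le0.$$

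This proves (i).

For $x\in K$, some vertex satisfies $(\beta^i)^TPx\ge0$. Lemma 2.2(i) gives $u=O(|x|)$, orthogonal to $w$ and $w'$, with $(Px+Bu)_{I_i}\ge0$. Take

$$\theta:=1/(6N+3),\qquad s:=|x|^\theta,\qquad\eta:=sw+is^3w'+u.$$

Then

$$\psi(\eta)=s^2e_{J\setminus I}+Q_i(i)s^{6N+2}e_{I\setminus I_i}.$$

The left side of (14) is nonnegative on $I_i$. On $I\setminus I_i$, it is at least $Q_i(i)s^{6N+2}-O(s^{6N+3})$. On $J\setminus I$, it is at least $s^2-O(s^3)$. This proves (ii). □

**Proof of Theorem 4.1.** Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.2. Assume (i), and choose sets $M_l$ satisfying (13).

*Step 1. Local models.* Let $\psi^l$ and $\theta_l$ be given by Lemma 4.1. Choose an integer $b$ with $2b\theta_l\ge3$ for all $l$.

At $y^l$, start with the affine functions determined by the data for $h_0=-g,h_1,\dots,h_q$. From the function with index $j\in J(y^l)$, subtract

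$$\psi^l_j(\eta)+3|x|^2-|y-y^l|^{2b}.$$

Leave the other functions unchanged, and call the results $h_i^l$. Their values and gradients at $(0,y^l)$ are the prescribed ones.

*Step 2. Global polynomials.* By Hermite interpolation, choose polynomials $\pi_l(y)$ such that

$$\pi_l(y)=\delta_{ll'}+O(|y-y^{l'}|^{2b+2})\quad\text{near each }y^{l'},$$

where $\delta_{ll'}$ is the Kronecker symbol. Put $\omega(y):=\prod_l|y-y^l|^{2b+2}$, and define

$$\hat g:=-\sum_l\pi_lh_0^l-\Lambda\omega,\qquad \hat h_i:=\sum_l\pi_lh_i^l\quad(1\le i<q),\qquad\hat h_q:=\sum_l\pi_lh_q^l+\omega^R.$$

Take the integer $R\ge1$ so large that $\omega^R$ has higher degree in $y$ than the rest of $\hat h_q$. Then the new index sets $\hat Y(x)$, $|x|\le1$, lie in one closed ball. The constant $\Lambda\ge0$ is chosen below.

Near $y^l$, these polynomials differ from the local models by $O(|y-y^l|^{2b+2})$, uniformly for $|x|\le1$. In particular, they have the prescribed values and gradients.

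*Step 3. Feasibility and active indices.* First let $\Lambda=0$. Uniformly for $\alpha\in A(y^l)$, the new Lagrangian satisfies

$$\hat L(0,y,\alpha)=\sum_{j\in J(y^l)}\alpha_j\psi^l_j(\eta)-|y-y^l|^{2b}+O(|y-y^l|^{2b+2}).$$

By Lemma 4.1(i), for each $y\ne y^l$ in some open neighborhood $U_l$ of $y^l$, this is negative for some $\alpha$. On the other hand, $y\in\hat Y(0)$ and $\hat g(0,y)\ge0$ would make it nonnegative for every $\alpha$. Hence $\hat g(0,y)<0$ on $(\hat Y(0)\cap U_l)\setminus\{y^l\}$.

Increasing $\Lambda$ preserves this inequality. For large $\Lambda$, we also have $\hat g(0,\cdot)<0$ on the part of the ball outside the sets $U_l$. Fix such a $\Lambda$. Then $0$ is feasible, and its active indices are exactly $y^1,\dots,y^m$.

*Step 4. Optimality.* Let $x$ be small with $x^T\nabla f(x^0)<0$. By (13), $x\in K_l$ for some $l$. Take $\eta$ from Lemma 4.1(ii), and complete it to a point $y$ that satisfies the affine equalities of the $l$th model. Then $|y-y^l|=O(|x|^{\theta_l})$. With $\hat h_0:=-\hat g$, we obtain

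$$\hat h_i(x,y)=O(|x|^3),\quad1\le i\le p,\qquad-\hat h_j(x,y)\ge2|x|^2-O(|x|^3),\quad j\in J(y^l).$$

By (A3) and the implicit function theorem, a change of $y$ of size $O(|x|^3)$ makes the equalities exact. The displayed inequalities persist, and the inactive inequalities remain strict. Thus $y\in\hat Y(x)$ and $\hat g(x,y)>0$, so $x$ is infeasible.

It follows that $0$ is a strict local minimizer of $\hat f(x):=x^T\nabla f(x^0)+|x|^2$. □

## 5. Examples and Lower Bounds

In this section, $p=0$, $x^0=0$, and MFCQ holds at all active indices. We normalize $\alpha_0=1$ and specify first-order data by affine functions.

**Example 5.1.** Let $n=k=2$ and $f(x)=-x_1$. Consider the following data at a single active index $y=0$:

$$g=y_2,\quad h_1=y_2-x_1-x_2,\quad h_2=y_2-x_1+x_2,\quad h_3=-y_1,\quad h_4=-1.$$

The critical cone is the ray through $(1,0)$. The multiplier polytope is a segment without deficient faces, and its vertices give $\nabla_xL=(1,\pm1)$. Its midpoint satisfies (2), but neither vertex does. By Theorem 3.2, the origin is not a local minimizer of any analytic problem with these data.

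Now put $\varphi(s):=\exp(-1/s)$ and $\vartheta(s):=\varphi(s)\sin(1/s)$ for $s>0$, and extend both by zero. The $C^\infty$ problem with

$$g=y_2+|x|^2-\varphi(y_1)^3,\qquad h_{1,2}=y_2-x_1\mp(x_2-\vartheta(y_1)),$$

$$h_3=-y_1,\qquad h_4=|y|^2-1$$

has the same data. Indeed, $y\in Y(0)$ implies $y_1\ge0$ and $y_2\le0$. So $g(0,y)\le0$, with equality only at $y=0$.

Let $x\ne0$ be small with $x_1\ge0$, and put $T:=-\log|x|$. As $1/y_1$ runs through $[T-2\pi,T]$, we have

$$|x|\le\varphi(y_1)\le\exp(2\pi)|x|,$$

and the sine takes both values $\pm1$. Hence $\vartheta(y_1)=x_2$ somewhere in this range. The point $y=(y_1,x_1)$ lies in $Y(x)$, and

$$g(x,y)\ge|x|^2-\exp(6\pi)|x|^3>0.$$

Thus the origin is a strict local minimizer. In Theorem 3.2, analyticity cannot be replaced by infinite differentiability alone.

**Example 5.2.** Cases (b) and (c) of Definition 2.1 are both needed, even for one-dimensional critical cones.

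First, delete $h_3$ from the data of Example 5.1. The critical cone becomes a line, and Condition N holds only with the midpoint of the edge.

Next, take $k=3$, $f=-x_1$, and the following data at $y=0$:

$$g=y_3,\qquad h_{1,2}=y_3-x_1\mp x_2,\qquad h_{3,4}=y_3\pm y_2-x_2,\qquad h_5=-y_1.$$

The critical cone is a ray. The multiplier polytope is a triangle, whose vertices give $\nabla_xL=(1,1)$, $(1,-1)$, and $(0,1)$. No vertex satisfies (2). However, the edge joining the first two is deficient, and its midpoint satisfies (2).

By Theorem 4.1, both sets of data occur at local minimizers of polynomial problems.

For finite $Y_0$, condition (2) is a linear feasibility problem in the variables $\lambda_0$ and $\lambda_l\alpha^l$. Unless P = NP, no polynomial-time test extracts all that first derivatives imply about polynomial problems.

**Proposition 5.1.** Consider the problem of deciding whether given rational first-order data, satisfying MFCQ, occur at a local minimizer of a polynomial problem.

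(i) It is NP-hard for $m=1$ and $n=2$.

(ii) It is $\Sigma_2^p$-hard for $k=2$ and $q=4$.

**Proof.** By Theorem 4.1, the task is to decide Condition N.

(i) Given positive integers $a_1,\dots,a_N$, take $f=-x_1$ and the following data at $0\in\mathbb R^{N+1}$:

$$g=\sum_{i=1}^Ny_i,\qquad h_i^\pm=y_i-x_1\mp a_ix_2\quad(1\le i\le N),\qquad h=-y_{N+1}.$$

The critical cone is a ray, and the multiplier polytope is a cube. The gradients belonging to any face span a space of dimension $N=k-1$, so no face is deficient. The vertices give $\nabla_xL=(N,\sum_i\pm a_i)$. Hence Condition N holds iff some signed sum of the $a_i$ is zero. This is the NP-complete partition problem (Ref. 14).

(ii) Deciding formulas $\exists\xi_1\dots\xi_r\,\forall\xi_{r+1}\dots\xi_{n-1}\,\Phi$ is $\Sigma_2^p$-complete when $\Phi$ is a disjunction of conjunctions of three literals (Ref. 15). Take $f=-x_n$. Use distinct active indices in $\mathbb R^2$, one for each existential variable and one for each conjunction, and write $\eta=y-y^l$.

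For the variable $\xi_i$, $i\le r$, prescribe

$$g=\eta_2,\qquad h_{1,2}=\eta_2\mp x_i,\qquad h_3=-1,\qquad h_4=-\eta_1.$$

The critical cone is a ray, and the only admissible sets are the two vertices. They give $K_l=\{d_i\ge0\}$ and $K_l=\{d_i\le0\}$, respectively.

For a conjunction with variables $\xi_{i_1},\xi_{i_2},\xi_{i_3}$ and signs $\sigma_1,\sigma_2,\sigma_3$, prescribe

$$g=\eta_2,\qquad h_j=\eta_1+\eta_2-\sigma_jx_{i_j}\quad(j=1,2,3),\qquad h_4=-\eta_1.$$

This index is sharp, and $K_l=\{d\mid\sigma_jd_{i_j}\ge0,\ j=1,2,3\}$. The vector $(1,-2)$ verifies MFCQ at both kinds of index.

Since the cones are closed, it suffices to check (13) at vectors with no zero coordinate. Read their signs as truth values. A choice of vertices leaves uncovered, by the first $r$ cones, exactly those vectors whose first $r$ signs form one assignment. Every assignment arises in this way. The remaining cones cover these vectors iff $\Phi$ is true for all values of the other variables. Hence Condition N holds iff the quantified formula is true. □
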